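\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ex}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diff}{\,\mathrm{d}}
\DeclareMathOperator{\crps}{CRPS}

\begin{document}
\title{Distributional Index Models with Partial Orders:\\ Near-Minimax Rates under First and Second Order Stochastic Dominance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a distributional index model, the conditional distributions of a response increase along a partial order on the covariates. We study the minimizer of the continuous ranked probability score (CRPS) for a bounded response, when the increase is in first or in second order stochastic dominance. For every measurable order and every covariate distribution, we bound its excess risk by an explicit quantity that counts unions of antichains in random samples. A minimax lower bound matches this bound up to logarithmic factors for componentwise ordered indices of fixed dimension, and for all finite partial orders of size polynomial in the sample size, again under every covariate distribution. No smoothness is assumed. For a $d$-dimensional index with density bounded above and below on a cube, the rate under second order dominance is $n^{-2/(2d+1)}$ up to logarithmic factors. We also show that the order can be selected from a given family by sample splitting, at an additive cost of order $\log(n)/n$ for indices in a fixed finite dimensional space.
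\end{abstract}

\section{Introduction}

Order restrictions make it possible to estimate conditional distributions without a parametric family and without a bandwidth. Isotonic distributional regression (IDR; Henzi, Ziegel and Gneiting, 2021) only requires that the response becomes stochastically larger along a partial order on the covariates. In the distributional index model (DIM) of Henzi, Kleger and Ziegel (2023), this order is induced by an index function $\theta\colon\X\to\R^d$, which is estimated as well.

Rates of convergence are known for particular orders. For a total order, M\"osching and D\"umbgen (2020) obtain uniform rates, and Madrid Padilla et al.~(2025) bound the excess CRPS by a multiple of $n^{-2/3}$. Balabdaoui et al.~(2024) reach the same rate with an unknown linear single index. For isotonic regression of the mean in $d\ge2$ dimensions, least squares attains the minimax rate $n^{-1/d}$ up to logarithmic factors, provided that the design is a lattice or has a density bounded above and below (Han et al., 2019; see also Han, 2021). Deng and Zhang (2020) give risk bounds for block estimators on lattices and more general graphs. We are not aware of a result that identifies the minimax rate for a general order and design, or that decides whether least squares attains it.

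Henzi, Kleger and Ziegel (2023) raise two further questions. The first is whether the usual stochastic order can be relaxed to second order stochastic dominance, which allows the cumulative distribution functions (CDFs) to cross. The second is how to estimate a partial order, given that in-sample minimization of the CRPS rewards orders under which no two observations are comparable. Henzi (2023) addresses the first question for one real covariate. He regards the analysis of the least squares estimator as seemingly intractable and constructs an indirect estimator. Under Lipschitz and tail conditions, its uniform error is at most $n^{-1/6}$ up to logarithms, which gives $n^{-1/3}$ for the excess CRPS. He leaves open even consistency for partially ordered covariates and for estimated indices.

We treat these problems together, for responses in $[0,1]$. Let $a(k,m)$ be the expected size of the largest union of $k$ antichains in a sample of $\lceil m\rceil$ covariates, and define
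\begin{equation}\label{eq:rho}
\rho_1(n)=\max_{k^2\le n}\frac{a(k,\,n/k^2)}{n},\qquad
\rho_2(n)=\max_{k^2b\le n}\frac{a\big(kb^2,\,n/(k^2b)\big)}{bn},
\end{equation}
where $k$ and $b$ are positive integers. For any measurable order and any design, the CRPS minimizer under dominance of order $s\in\{1,2\}$ has excess risk $O(\rho_s(n)(\log n)^{s+2})$ when the model holds (Theorem \ref{thm:upper}). For componentwise ordered indices of fixed dimension and for finite orders of polynomial size, no estimator improves on this by more than a power of $\log n$ (Theorem \ref{thm:lower}). The case $s=1$ includes isotonic regression of the mean. The two rates always satisfy $\rho_1\le\rho_2\le2\rho_1^{4/5}$, and both exponents are attained. Finally, the upper bound persists, with an additive complexity term, when the order is selected from a family by sample splitting (Theorem \ref{thm:select}). Where first order rates were already known, we do not claim better logarithmic factors.

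The proofs have three main steps. The first bounds the entropy of isotonic functions by recording them more finely on smaller random subsamples. It combines the theorem of Greene and Kleitman (1976) with random extraction in the spirit of Dudley (1978) and Mendelson and Vershynin (2003). The second step concerns second order dominance, where the problem does not separate over thresholds. We split the CRPS into a term that is linear in the integrated quantile function and a nonnegative remainder. This is an integrated form of the identity of Knight (1998), and it reduces the problem to isotonic functions on random subsamples. The third step converts antichains of sample points into mutually incomparable sets of positive probability, on which Assouad's lemma can be applied.

Sections \ref{sec:model} to \ref{sec:prediction} introduce the model, the estimators and the loss. The results are stated in Section \ref{sec:rates} and made explicit for multivariate indices in Section \ref{sec:application}. The theorems are proved in the appendix.

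\section{Distributional index models}\label{sec:model}

All CDFs are those of distributions on $[0,1]$. We view them as elements of $L^2[0,1]$, with norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$. For a CDF $G$ with quantile function $q_G$, let
\[
A_G(y)=\int_0^yG(z)\diff z,\qquad L_G(v)=\int_0^vq_G(u)\diff u .
\]
We write $G\preceq_1G'$ if $G\ge G'$, and $G\preceq_2G'$ if $A_G\ge A_{G'}$. The second relation is second order stochastic dominance, also called the increasing concave order. Results for the increasing convex order follow by reflection. The functions $A_G$ and $L_G$ are convex conjugates of each other on $[0,1]$. In particular,
\begin{equation}\label{eq:conj}
A_G(y)=\max_{v\in[0,1]}\{vy-L_G(v)\},
\end{equation}
with the maximum attained at $v$ when $y=q_G(v)$. Hence $G\preceq_2G'$ if and only if $L_G\le L_{G'}$ (Ogryczak and Ruszczy\'nski, 2002).

Let $X\in\X$ have distribution $P$, and let $F_x$ be the conditional CDF of $Y$ given $X=x$. The space $\X$ carries a preorder $\preceq$, that is, a reflexive and transitive relation. In a DIM, $x\preceq x'$ means that $\theta(x)$ precedes $\theta(x')$ in the index space. The model of order $s$ is the set
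\[
\G_s=\G_s(\preceq)=\{(G_x)_{x\in\X}\text{ measurable}:\ G_x\preceq_sG_{x'}\text{ whenever }x\preceq x'\}.
\]
Note that $\G_1\subseteq\G_2$. A measurable function $g\colon\X\to\R$ is isotonic if $x\preceq x'$ implies $g(x)\le g(x')$.

\section{Estimation}\label{sec:estimation}

\subsection{Isotonic distributional regression of first and second order}

Let $\crps(G,y)=\|G-\one\{y\le\cdot\}\|^2$. Given data $(X_i,Y_i)_{i=1}^n$, let $(\hat F_1,\dots,\hat F_n)$ minimize
\begin{equation}\label{eq:erm}
\sum_{i=1}^n\crps(G_i,Y_i)\quad\text{subject to }G_i\preceq_sG_j\text{ whenever }X_i\preceq X_j .
\end{equation}
For $s=1$ this is IDR.

\begin{prop}
Problem \eqref{eq:erm} has a unique solution. It is supported on $\{0,Y_1,\dots,Y_n,1\}$ and solves a convex quadratic program in at most $n(n+1)$ variables.
\end{prop}

\begin{proof}
The solution is the projection of $(\one\{Y_i\le\cdot\})_i$ onto a closed convex subset of a Hilbert space. Average each $G_i$ over the intervals between consecutive points of $\{0,Y_1,\dots,Y_n,1\}$. This preserves $\preceq_1$. It replaces $A_{G_i}$ by its linear interpolant, so it also preserves $\preceq_2$. Averaging is an orthogonal projection that fixes the indicators, so it does not increase the criterion. By uniqueness, the solution is constant on these intervals.
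\end{proof}

For $x\in\X$, we define $\hat F_x$ as the least upper bound of $\{\hat F_i:X_i\preceq x\}$. For $s=1$ this is the pointwise minimum of these CDFs. For $s=2$ it is determined by $L_{\hat F_x}=\max\{L_{\hat F_i}:X_i\preceq x\}$. If the set is empty, $\hat F_x$ is the point mass at zero. Then $\hat F\in\G_s$ and $\hat F_{X_i}=\hat F_i$.

\subsection{Estimating the order by sample splitting}\label{sec:split}

Let $\mathcal P$ be a family of candidate preorders. We proceed as follows.
\begin{enumerate}
\item For each preorder in $\mathcal P$ and each $s\in\{1,2\}$, compute $\hat F$ from the first $\lceil n/2\rceil$ observations.
\item Let $\check F$ be one of these fits with the smallest total CRPS on the remaining observations, chosen measurably.
\end{enumerate}
We denote by $\Pi(n)$ the largest number of different relations that members of $\mathcal P$ induce on $n$ points.

\section{Prediction}\label{sec:prediction}

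We compare a forecast $G=(G_x)_x$ with the ideal forecast $F$ through
\begin{align}
e_G(x,y)&=\crps(G_x,y)-\crps(F_x,y)\notag\\
&=\|G_x-F_x\|^2-2\langle\one\{y\le\cdot\}-F_x,\,G_x-F_x\rangle.\label{eq:e}
\end{align}
The excess risk on a new observation is
\[
\ex(G)=\E\,e_G(X,Y)=\int\|G_x-F_x\|^2\diff P(x).
\]
For a given preorder and a given $P$, the minimax risk is $R_s(n)=\inf_{\hat G}\sup_{F\in\G_s}\E\,\ex(\hat G)$. The infimum runs over all estimators based on $n$ observations, including those that use $P$.

\section{Rates of convergence}\label{sec:rates}

\subsection{Known order}

The letters $c$ and $C$ denote positive universal constants whose values may change. We use the following assumptions, the second one only for the lower bound.
\begin{itemize}
\item[(A1)] The pairs $(X_i,Y_i)$, $i=1,\dots,n$, with $n\ge2$, are independent copies of $(X,Y)$, where $Y\in[0,1]$. The preorder is a measurable subset of $\X\times\X$.
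\item[(A2)] One of the following holds.
\begin{itemize}
\item[(i)] The space $\X$ has $N<\infty$ elements. Then we set $\kappa=\log(Nn)$.
\item[(ii)] There is a measurable $\theta\colon\X\to\R^d$ such that $x\preceq x'$ if and only if $\theta(x)\le\theta(x')$ componentwise. Then we set $\kappa=d\log(dn)$.
\end{itemize}
\end{itemize}

An antichain is a set of pairwise incomparable points. For a finite collection $S$ of points, identify $x$ and $x'$ if $x\preceq x'\preceq x$, and let $\alpha_k(S)$ be the largest size of a union of $k$ antichains in the resulting partially ordered set. The quantity in \eqref{eq:rho} is
\[
a(k,m)=\E\,\alpha_k(X_1,\dots,X_{\lceil m\rceil}).
\]
It lies between $1$ and $\lceil m\rceil$ and is nondecreasing in both arguments. Discarding the smallest antichain shows that $\alpha_k(S)/k$ is nonincreasing in $k$. Discarding a random point shows that $a(k,m)/m$ is nonincreasing over integers $m$. Consequently, if $S$ is a sample from $P$ whose size is random and independent of the points, then
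\begin{equation}\label{eq:scale}
\E\,\alpha_k(S)\le\big(1+\E|S|/m\big)\,a(k,m),\qquad m>0.
\end{equation}

\begin{thm}[Upper bound]\label{thm:upper}
Under (A1), for $s\in\{1,2\}$ and arbitrary conditional distributions $F$,
\[
\E\,\ex(\hat F)\le200\inf_{G\in\G_s}\ex(G)+C\rho_s(n)(\log n)^{s+2}.
\]
\end{thm}

\begin{thm}[Lower bound]\label{thm:lower}
Under (A1) and (A2), for $s\in\{1,2\}$ and every $P$,
\[
R_s(n)\ge\frac{c\,\rho_s(n)}{\kappa(\log n)^3}.
\]
\end{thm}

Under (A2), the worst case risk of $\hat F$ over $\G_s$ thus exceeds the minimax risk by a factor of at most $C\kappa(\log n)^{s+5}$. The index may be discrete, singular or strongly dependent, and $\hat F$ uses no information about its distribution.

For $s=1$, the proof of the upper bound treats each threshold as a least squares problem with a response in $[0,1]$, and the lower bound uses binary responses. Both theorems therefore also hold, with the rate $\rho_1$, for isotonic least squares estimation of $\E(Y\mid X)$ under squared $L^2(P)$ loss. For $s=2$, the lower bound only uses conditional distributions with mean $1/2$ and densities between $1/2$ and $3/2$.

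Some assumption of the type (A2) is needed. Let $P$ be uniform on $[0,1]$, and let $x\preceq x'$ if $x-x'$ is rational. Samples are almost surely antichains, so $\rho_s(n)\ge1$. But every member of $\G_s$ is almost surely constant, so $R_s(n)\le1/n$.

The next result bounds the price of relaxing first to second order dominance.

\begin{prop}\label{prop:price}
For every measurable preorder and every $P$, $\rho_1(n)\le\rho_2(n)\le2\rho_1(n)^{4/5}$.
\end{prop}

\begin{proof}
The first inequality is the case $b=1$. For the second, let $k'=\lfloor k\sqrt b\rfloor$. Then
\[
a\big(kb^2,n/(k^2b)\big)\le\frac{kb^2}{k'}\,a(k',n/k'^2)\le2b^{3/2}n\rho_1(n).
\]
The left side is also at most $2n/b$. Hence $\rho_2\le2\max_b\min(b^{1/2}\rho_1,b^{-2})\le2\rho_1^{4/5}$.
\end{proof}

\subsection{Estimated order}

We now write $\rho_s(n;\preceq)$ to show the dependence on the preorder.

\begin{thm}[Estimated order]\label{thm:select}
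Let $n\ge4$, and let (A1) hold for every member of $\mathcal P$. The estimator of Section \ref{sec:split} satisfies
\[
\E\,\ex(\check F)\le C\inf_{\preceq\,\in\mathcal P,\ s\in\{1,2\}}\Big\{\inf_{G\in\G_s(\preceq)}\ex(G)+\rho_s(n;\preceq)(\log n)^{s+2}\Big\}+\frac{C\log(2\Pi(n))}{n}.
\]
\end{thm}

Suppose that $\mathcal P$ consists of the componentwise orders of all indices whose $d$ coordinates lie in a vector space of dimension $p$. On $n$ points, the order of one coordinate is determined by the signs of $M=n(n-1)/2$ linear forms in $p$ variables. An arrangement of $M$ hyperplanes in $\R^p$ has at most $\sum_{i\le p}2^i\binom Mi\le n^{2p}$ faces. Hence $\Pi(n)\le n^{2pd}$, and the cost of not knowing the index is at most $Cpd\log(n)/n$. The index does not have to be identifiable, and no preliminary estimator is required.

\section{Application to multivariate indices}\label{sec:application}

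\begin{cor}\label{cor:cube}
Assume (A1) and (A2)(ii), and let $\theta(X)$ have a density on $[0,1]^d$ that is bounded and bounded away from zero. Define
\[
r_1(n)=\begin{cases}n^{-2/3},&d=1,\\ n^{-1/d},&d\ge2,\end{cases}\qquad r_2(n)=n^{-2/(2d+1)}.
\]
Then $c'r_s(n)\le\rho_s(n)\le C'r_s(n)\log n$, where $c',C'>0$ depend only on $d$ and the bounds on the density. The upper bound does not need the lower bound on the density.
\end{cor}

\begin{proof}
Constants in this proof depend on $d$ and the density bounds. For an integer $m$, divide the cube into $h^d$ equal cells, with $h=\lceil m^{1/d}\rceil$. The cells lie on at most $dh^{d-1}$ lines in the direction $(1,\dots,1)$, and an antichain meets at most one cell on each line. The expected maximal number of sample points in a cell is at most $C'\log(2m)$.

Conversely, each cell is occupied with probability at least $c'$. Points in different cells are incomparable if the integer coordinates of the cells have the same sum, and there are at most $dh$ such sums. Keep the $k$ sums with the most occupied cells. Together, these observations give
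\[
c'\min(m,km^{1-1/d})\le a(k,m)\le C'\min(m,km^{1-1/d})\log(2m).
\]
Up to these factors, the term with indices $(k,b)$ in \eqref{eq:rho} is
\[
\min\big\{(kb)^{-2},\ k^{1/d-1}(kb/n)^{1/d}\big\}.
\]
Its maximum is of order $r_2(n)$, attained for $k=1$ and $b\asymp n^{1/(2d+1)}$. For $b=1$ the maximum is of order $r_1(n)$, attained for $k\asymp n^{1/3}$ if $d=1$, and for $k=1$ otherwise.
\end{proof}

In this setting, the minimax risk and the worst case risk of $\hat F$ equal $r_s(n)$ up to powers of $\log n$. For fixed $p$ and $d$, the estimator $\check F$ attains the same rate with an unknown index. The cases $d=1$ and $d=2$ show that both exponents in Proposition \ref{prop:price} are sharp. With one index, second order dominance leaves the exponent unchanged. With two indices, such as one for location and one for spread, it changes the rate from $n^{-1/2}$ to $n^{-2/5}$.

The results also cover orders that are specified without an index. Let $X\in\R^p$ have bounded support and a bounded density. Let $F\in\G_s(\preceq)$, where $x\preceq x'$ means that $x'-x$ lies in an unknown closed convex cone with nonempty interior. If the largest subspace in the cone has codimension $d\ge1$, then the cone contains $\{v:Tv\ge0\}$ for a $d\times p$ matrix $T$ of rank $d$, and $TX$ has a bounded density. Let $\mathcal P$ consist of the orders induced by all $p\times p$ matrices. Then $\check F$ has risk $O(r_s(n)(\log n)^{s+3})$, without knowledge of the cone, of $d$ or of $s$.

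\section{Discussion}

Under (A2), the difficulty of order restricted distributional regression is determined by the numbers $a(k,m)$, up to the factor $\kappa$ and powers of $\log n$. These numbers depend only on the covariates, so candidate orders can be assessed before any response is observed.

The results have several limitations. We have not determined the exact logarithmic factors, and the bounds concern the CRPS rather than the supremum norm. The response is bounded. For a nonnegative unbounded response, such as a length of stay, truncation at a level $\tau$ preserves both stochastic orders, so the upper bounds apply to the CRPS restricted to $[0,\tau]$, with the rate terms multiplied by $\tau$. Finally, the quadratic program for $s=2$ is large, and we do not provide an efficient search over $\mathcal P$.

\appendix
\section{Proof of Theorem \ref{thm:upper}}

We write $Pf=\int f\diff P$, and $\eps_1,\dots,\eps_n$ are independent Rademacher signs. Expectations of suprema are outer expectations where necessary (van der Vaart and Wellner, 1996). We work with penalized suprema as in Liang et al.~(2015) and use the following standard inequalities. Let $Z_1,\dots,Z_n$ be independent, and let $\psi$ be a nonrandom penalty. Symmetrization gives
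\begin{equation}\label{eq:sym}
\E\sup_f\Big\{\sum_i\big(f(Z_i)-\E f(Z_i)\big)-2\psi(f)\Big\}\le2\,\E\sup_f\Big\{\sum_i\eps_if(Z_i)-\psi(f)\Big\}.
\end{equation}
The same argument, with the identity $t'-3t=2(t'-t)-(t'+t)$, shows that
\begin{equation}\label{eq:ratio}
\left.\begin{array}{l}
\E\sup_f\sum_i\{\E f(Z_i)-3f(Z_i)\}\\[3pt]
\E\sup_f\sum_i\{f(Z_i)-3\,\E f(Z_i)\}
\end{array}\right\}\le2\,\E\sup_f\sum_i(2\eps_i-1)f(Z_i).
\end{equation}
Suppose that the functions take values in $[0,1]$ and produce at most $Q$ different vectors $(f(Z_i))_i$. Then the right side of \eqref{eq:ratio} is at most $4\,\E\log Q$, because $e^{-t/2}\cosh t\le1$ on $[0,1]$. We also use the contraction inequality in the form given by Meir and Zhang (2003). It states that $\E\sup_f\{\sum_i\eps_i\phi_i(f_i)-\psi(f)\}\le\E\sup_f\{\lambda\sum_i\eps_if_i-\psi(f)\}$ for $\lambda$-Lipschitz functions $\phi_i$.

\begin{lem}\label{lem:count}
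On a preordered set $S$ with at most $n$ elements, there are at most $(n+K)^{\alpha_K(S)}$ isotonic functions with values in $\{0,\dots,K\}$.
\end{lem}

\begin{proof}
Identify equivalent points. By the theorem of Greene and Kleitman (1976), there is a partition into chains whose lengths $n_j$ satisfy $\sum_j\min(n_j,K)=\alpha_K(S)$. A chain of length $n_j$ carries $\binom{n_j+K}{K}\le(n+K)^{\min(n_j,K)}$ such functions.
\end{proof}

\begin{lem}\label{lem:offset}
Let $b\le n$ and $K\le n^2$ be positive integers. Let $\delta_1,\dots,\delta_n$ be Bernoulli variables with mean $1/b$, independent of each other and of all $X_i$ and $\eps_i$. Fix a measurable function $f_0$. Let $\mathcal C$ consist of the functions $f=g-g'+f_0$ with $|f|\le1$, where $g$ and $g'$ are isotonic with values in $[0,K]$. For each $\eta>0$ there is a constant $C_\eta$ such that
\[
\E\sup_{f\in\mathcal C}\Big\{\sum_i\eps_i\delta_if(X_i)-\frac{\eta n}{b}Pf^2\Big\}\le C_\eta(\log n)^3\max_{k:\,k^2b\le n}a\big(kK,n/(k^2b)\big).
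\]
\end{lem}

\begin{proof}
Denote the maximum on the right by $a^*$. Condition on all $X_i$ and $\delta_i$, and let $S=\{i:\delta_i=1\}$ and $|f|_S^2=\sum_{i\in S}f(X_i)^2$. Let $J$ be the largest integer with $4^Jb\le n$. With independent uniform variables $W_i$, define $S_j=\{i\in S:W_i\le4^{-j}\}$ for $j=0,\dots,J$.

\emph{Entropy.} For a positive integer $r\le2n$, assign to each isotonic $g\colon\X\to[0,K]$ the code
\[
\big(\lfloor r2^jg(X_i)\rfloor:\ i\in S_j,\ 0\le j\le J\big).
\]
By Lemma \ref{lem:count} and $\alpha_{rk}\le r\alpha_k$, the number $Q_r$ of codes satisfies $\log Q_r\le C_1r\log(n)\sum_j\alpha_{2^jK}(S_j)$ for a universal $C_1$. Set
\[
\Lambda=1+4^{-J}|S|+C_1\log(n)\sum_{j=0}^J\E_W\,\alpha_{2^jK}(S_j).
\]
Then $\E_W\log Q_r\le r\Lambda-1$. Since $\E|S_j|=n/(4^jb)$ and $4^{-J}\E|S|<4$, inequality \eqref{eq:scale} gives $\E\Lambda\le C(\log n)^2a^*$.

Take two such functions $g,g'$, and let $t_i=r|g(X_i)-g'(X_i)|$ for $i\in S$. If some $t_i\ge1$, their codes differ. Otherwise, each $i$ with $t_i\ge2^{-J}$ has a level $j\le J$ with $2^{-j}\le t_i<2^{1-j}$. The codes differ if $i\in S_j$, which has probability at least $t_i^2/4$, independently over $i$. The codes therefore agree with probability at most
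\[
\exp\big\{-\big(r^2|g-g'|_S^2-4^{-J}|S|\big)/4\big\}.
\]
This is at most $e^{-r\Lambda}$ if $|g-g'|_S^2\ge5\Lambda/r$.

Consider $Q$ functions whose pairwise squared distances are at least $5\Lambda/r$. By the Cauchy--Schwarz inequality, a fraction of at least $1/Q_r$ of the $Q^2$ ordered pairs have equal codes. By Jensen's inequality,
\[
1/Q+e^{-r\Lambda}\ge\E_W(1/Q_r)\ge e^{1-r\Lambda},
\]
so $Q\le e^{r\Lambda}$. It follows that $\mathcal C$ is covered by at most $e^{2r\Lambda}$ balls of squared radius $20\Lambda/r$ for $|\cdot|_S$. Let $f_r$ be the center of a ball that contains $f$.

\emph{Chaining.} Let $r^*$ be the power of two in $[n,2n)$, and write
\[
f=f_1+\sum_{r=1,2,4,\dots,r^*/2}(f_{2r}-f_r)+(f-f_{r^*}).
\]
The last term contributes at most $\sqrt n\,|f-f_{r^*}|_S\le C\Lambda$ to $\sum_{i\in S}\eps_if(X_i)$. There are at most $e^{6r\Lambda}$ increments $f_{2r}-f_r$, each of squared norm at most $80\Lambda/r$. The expected maximum of their Rademacher sums is thus at most $C\Lambda$. Moreover, $|f|_S^2\ge|f_1|_S^2/2-20\Lambda$, and the bound $\cosh t\le e^{t^2/2}$ gives
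\[
\E_\eps\max_{f_1}\Big\{\sum_{i\in S}\eps_if_1(X_i)-\frac\eta2|f_1|_S^2\Big\}\le\frac{2\Lambda}{\eta}.
\]
Adding these bounds and removing the conditioning yields, for every $\eta>0$,
\begin{equation}\label{eq:emp}
\E\sup_{f\in\mathcal C}\Big\{\sum_{i\in S}\eps_if(X_i)-\eta|f|_S^2\Big\}\le C_\eta(\log n)^3a^*.
\end{equation}

\emph{Population penalty.} The map $t\mapsto t^2$ is $2$-Lipschitz on $[-1,1]$. By \eqref{eq:ratio}, contraction and \eqref{eq:emp},
\[
\E\sup_f\Big\{|f|_S^2-\frac{3n}{b}Pf^2\Big\}\le2\,\E\sup_f\Big\{4\sum_{i\in S}\eps_if(X_i)-|f|_S^2\Big\}\le C(\log n)^3a^*.
\]
Multiply this by $\eta/3$ and add \eqref{eq:emp} with $\eta/3$ in place of $\eta$.
\end{proof}

The next three lemmas concern $s=2$. Call a CDF $G$ \emph{regular} if $G(y)-y/2$ is nondecreasing on $[0,1]$. Its quantile function is then $2$-Lipschitz, and $q_G(G(y))=y$. In these lemmas, all $F_x$ are regular, and $G$ ranges over the members of $\G_2$ for which all $G_x$ are regular. We do not assume that $F\in\G_2$. By the randomized probability integral transform, we may write $Y_i=q_{F_{X_i}}(U_i)$, where $U_i$ is uniform on $[0,1]$ and independent of $X_i$. Define
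\begin{align*}
H_x&=L_{G_x}-L_{F_x},\qquad \bar H_x=\int_0^1H_x(u)\diff u,\\
B_G(x,u)&=\max_{v\in[0,1]}\big\{(v-u)\,q_{F_x}(u)-L_{G_x}(v)+L_{G_x}(u)\big\}\in[0,1].
\end{align*}

\begin{lem}\label{lem:split}
We have
\[
e_G(X,Y)=2B_G(X,U)-2\{H_X(U)-\bar H_X\}.
\]
In particular, $\ex(G)=2\,\E B_G(X,U)$. Moreover, $\|H_x'\|^2\le2\|G_x-F_x\|^2$.
\end{lem}

\begin{proof}
We drop $x$ from the notation. Expanding the square gives $\crps(G,y)=\|1-G\|^2+2A_G(y)-y$. Both $\|1-G\|^2$ and $2\int_0^1L_G$ equal the expected minimum of two independent draws from $G$. Hence $e_G=2\bar H+2A_G(Y)-2A_F(Y)$. By \eqref{eq:conj}, $A_F(Y)=UY-L_F(U)$ and $A_G(Y)=UY-L_G(U)+B_G$, which proves the identity.

Let $\Omega\subseteq[0,1]^2$ be the region between the graphs of $F$ and $G$. Integrating in the two possible orders gives
\[
\|q_G-q_F\|^2=2\int_\Omega|y-q_G(v)|\diff y\diff v,\qquad \|G-F\|^2=2\int_\Omega|G(y)-v|\diff v\diff y.
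\]
The last claim follows from $H'=q_G-q_F$ and $|y-q_G(v)|=|q_G(G(y))-q_G(v)|\le2|G(y)-v|$.
\end{proof}

\begin{lem}\label{lem:linear}
For each $\eta>0$,
\[
\E\sup_G\Big\{\sum_i\big(H_{X_i}(U_i)-\bar H_{X_i}\big)-2\eta n\,\ex(G)\Big\}\le C_\eta\,n\rho_2(n)(\log n)^4.
\]
\end{lem}

\begin{proof}
For a dyadic interval $I=[v,v']$, let $T_I$ be the tent function of height one on $I$, and let
\[
c_I(x)=H_x\big((v+v')/2\big)-\big(H_x(v)+H_x(v')\big)/2.
\]
The Faber--Schauder expansion and the orthogonality of the Haar functions give
\[
H_x(u)=uH_x(1)+\sum_Ic_I(x)T_I(u),\qquad \|H_x'\|^2=H_x(1)^2+4\sum_Ic_I(x)^2/|I|.
\]
The function $H_x'$ is a difference of two nondecreasing $2$-Lipschitz functions, so it is $2$-Lipschitz. Thus $|c_I|\le|I|^2/4$, and the intervals with $|I|<1/n$ contribute at most $1$ to the sum over $i$. By Lemma \ref{lem:split}, the penalty $2\eta n\,\ex(G)$ is at least $\eta n\int H_x(1)^2\diff P(x)+\eta n\sum_IPc_I^2/|I|$. We bound each term of the expansion together with its share of this penalty.

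Let $|I|=1/b\ge1/n$ and $f=b^2c_I$. Since $x\mapsto L_{G_x}(v)$ is isotonic with values in $[0,1]$, the function $f$ belongs to a class $\mathcal C$ as in Lemma \ref{lem:offset}, with $K=b^2$. Apply \eqref{eq:sym} conditionally on the covariates, and then contraction with $0\le T_I\le\one_I$. This gives
\begin{align*}
&\E\sup_G\Big\{\sum_ic_I(X_i)\big(T_I(U_i)-\E T_I(U_i)\big)-\eta nb\,Pc_I^2\Big\}\\
&\qquad\le\frac2{b^2}\,\E\sup_{f\in\mathcal C}\Big\{\sum_i\eps_i\one_I(U_i)f(X_i)-\frac{\eta n}{2b}Pf^2\Big\}\le\frac{C_\eta}{b}\,n\rho_2(n)(\log n)^3.
\end{align*}
There are $b$ intervals of length $1/b$, and at most $C\log n$ values of $b$. The term $uH_x(1)$ is bounded in the same way, with $b=K=1$.
\end{proof}

\begin{lem}\label{lem:gap}
We have
\[
\E\sup_G\Big\{\frac n{160}\,\E B_G(X,U)-\sum_iB_G(X_i,U_i)\Big\}\le Cn\rho_2(n)(\log n)^3.
\]
\end{lem}

\begin{proof}
In this proof, $b$ and $b'$ are powers of two with $b'\le b\le n$. Let
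\[
V_b(u)=\bigcup_{b'\le b}\big\{v\in\{0,1/b',\dots,1\}:\ |v-u|\le4/b'\big\}.
\]
Fix $(x,u)$, and let $\phi(v)$ be the function maximized in the definition of $B_G(x,u)$. It is concave, its derivative is $2$-Lipschitz, and $\phi(u)=0$. We claim that
\begin{equation}\label{eq:half}
B_G(x,u)\ge4/b^2\quad\Longrightarrow\quad\max_{v\in V_b(u)}\phi(v)\ge B_G(x,u)/2.
\end{equation}
Let $v^*$ maximize $\phi$. If $v^*\in\{0,1\}$, then $v^*\in V_b(u)$. Otherwise $\phi'(v^*)=0$, so $B_G(x,u)\le(v^*-u)^2$ and $|v^*-u|\ge2/b$. Choose $b'\le b$ with $2/b'\le|v^*-u|<4/b'$. Some multiple $v$ of $1/b'$ lies between $(u+v^*)/2$ and $v^*$. It belongs to $V_b(u)$, and $\phi(v)\ge\phi(v^*)/2$ by concavity. This proves \eqref{eq:half}.

Let $\tilde L_x$ be the linear interpolant of the values $\lfloor b^2L_{G_x}(v)\rfloor/b^2$ at $v=0,1/b,\dots,1$. Rounding lowers $L_{G_x}$ by at most $1/b^2$, and interpolation raises it by at most $1/(4b^2)$. Hence $|\tilde L_x-L_{G_x}|\le1/b^2$. Define
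\[
E_{G,b}=\Big\{(x,u):\ \max_{v\in V_b(u)}\big[(v-u)q_{F_x}(u)-\tilde L_x(v)+\tilde L_x(u)\big]\ge3/b^2\Big\}.
\]
By \eqref{eq:half}, $\{B_G\ge10/b^2\}\subseteq E_{G,b}\subseteq\{B_G\ge1/b^2\}$. It follows that
\begin{equation}\label{eq:layers}
\frac{B_G}{40}-\frac1{n^2}\le\sum_bb^{-2}\one_{E_{G,b}}\le\frac43B_G.
\end{equation}
For the first inequality, consider the smallest power of two $b$ with $10/b^2\le B_G$. The second is a geometric sum.

Let $Q_b$ be the number of vectors $(\one_{E_{G,b}}(X_i,U_i))_i$ as $G$ varies. Such a vector is determined by the restrictions of the isotonic functions $x\mapsto\lfloor b^2L_{G_x}(v)\rfloor$ to the subsamples $\{X_i:|U_i-v|\le4/b'\}$, where $b'\le b$ and $v\in\{0,1/b',\dots,1\}$. These subsamples are selected independently of the covariates and have expected size at most $8n/b'$. By Lemma \ref{lem:count} and \eqref{eq:scale},
\[
\E\log Q_b\le C\log(n)\sum_{b'\le b}(b'+1)\Big(1+\frac{8b}{b'}\Big)a(b^2,n/b)\le C(\log n)^2\,b^2\,n\rho_2(n).
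\]
By \eqref{eq:ratio},
\[
\E\sup_G\Big\{n\,\mathbb P\big((X,U)\in E_{G,b}\big)-3\sum_i\one_{E_{G,b}}(X_i,U_i)\Big\}\le4\,\E\log Q_b.
\]
Multiply by $1/(4b^2)$, sum over $b$, and apply \eqref{eq:layers}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
For each fixed $G\in\G_s$, the definition of $\hat F$ gives $\E\sum_ie_{\hat F}(X_i,Y_i)\le n\,\ex(G)$. It therefore suffices to show that
\begin{equation}\label{eq:basic}
\E\Big\{\frac n{200}\,\ex(\hat F)-\sum_ie_{\hat F}(X_i,Y_i)\Big\}\le Cn\rho_s(n)(\log n)^{s+2}.
\end{equation}

Let $s=1$ and fix a threshold $y$. For $G\in\G_1$, the function $f(x)=G_x(y)-F_x(y)$ belongs to a class $\mathcal C$ as in Lemma \ref{lem:offset}, with $K=1$. The variable
\[
e_{f,i}=\big(G_{X_i}(y)-\one\{Y_i\le y\}\big)^2-\big(F_{X_i}(y)-\one\{Y_i\le y\}\big)^2
\]
has mean $Pf^2$ and is a $2$-Lipschitz function of $f(X_i)$. By \eqref{eq:sym}, contraction and Lemma \ref{lem:offset} with $b=1$,
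\[
\E\sup_f\Big\{\frac n2Pf^2-\sum_ie_{f,i}\Big\}\le4\,\E\sup_f\Big\{\sum_i\eps_if(X_i)-\frac n8Pf^2\Big\}\le Cn\rho_1(n)(\log n)^3.
\]
Inserting $G=\hat F$ and integrating over $y$ gives \eqref{eq:basic}.

Let $s=2$. In the regular case, Lemmas \ref{lem:split}, \ref{lem:linear} and \ref{lem:gap} with $\eta=1/3200$ give
\begin{equation}\label{eq:regular}
\E\sup_G\Big\{\frac n{200}\,\ex(G)-\sum_ie_G(X_i,Y_i)\Big\}\le Cn\rho_2(n)(\log n)^4,
\end{equation}
because $1/160-4\eta=1/200$. In general, let $G^\circ_x(y)=(G_x(y)+y)/2$. These CDFs are regular, and $G\in\G_2$ implies $G^\circ\in\G_2$. Independently for each $i$, let $Y_i^\circ$ equal $Y_i$ with probability $1/2$, and a new uniform variable otherwise. Its conditional CDF given $X_i$ is $F^\circ_{X_i}$. Denote by $e^\circ$ and $\ex^\circ$ the excess loss and risk relative to $F^\circ$. By \eqref{eq:e},
\[
\ex^\circ(\hat F^\circ)=\tfrac14\ex(\hat F),\qquad
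\E\big\{e^\circ_{\hat F^\circ}(X_i,Y_i^\circ)\mid(X_j,Y_j)_{j=1}^n\big\}=\tfrac14e_{\hat F}(X_i,Y_i).
\]
The left side of \eqref{eq:basic} is thus at most four times the left side of \eqref{eq:regular} for the sample $(X_i,Y_i^\circ)_{i=1}^n$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

The main step is the following lemma. Its proof passes to the product with a chain, as in Saks (1979). It then uses a weighted form of the container algorithm of Kleitman and Winston (1982); see Balogh et al.~(2014) for the use of containers for antichains in random sets. The isolation of points by random seeds resembles the random monotone sets of Talagrand (1996).

\begin{lem}\label{lem:cells}
Let $\X$ have $N<\infty$ elements, and let $K$ and $m$ be positive integers. There are a function $g$ and disjoint sets $D_1,\dots,D_M\subseteq\X$ with $P(D_j)\ge1/m$ and
\[
M\ge\frac{c\,a(K,m)}{\log^3(2Km)\,\log(2KN)},
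\]
such that $g+\sum_jt_j\one_{D_j}$ is isotonic with values in $[0,K]$ for all $t_1,\dots,t_M\in[0,1]$.
\end{lem}

\begin{proof}
The choice $M=1$, $D_1=\X$, $g=0$ has the required properties apart from the bound on $M$. We may therefore assume that $a(K,m)/\{\log^3(2Km)\log(2KN)\}$ exceeds a large constant.

Order $\mathcal Z=\X\times\{1,\dots,K\}$ by $(x,l)\preceq(x',l')$ if $x\preceq x'$ and $l\ge l'$. Let $\pi$ be the projection onto $\X$. Take a union of $K$ antichains in $\X$ without equivalent points, and label each point by the length of the longest chain in the union that ends there. The labelled points form an antichain in $\mathcal Z$.

For $W\subseteq\mathcal Z$, let $n_x$ be the number of elements of $W$ with first coordinate $x$, and give each of them the weight $P(\{x\})/n_x$. The total weight is $\mu(W)=P(\pi W)$. For $t\ge1$, call $W$ \emph{$t$-sparse} if $\mu(W)\ge t/m$ and if, for every $z\in W$, the elements of $W$ comparable with $z$, including $z$, have total weight at most $\mu(W)/t$.

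\emph{Step 1: existence of a sparse set.} Suppose that no $t$-sparse set exists. Given $\mathcal A\subseteq\mathcal Z$, start with $W=\mathcal Z$ and $T=\emptyset$, and repeat the following while $\mu(W)\ge t/m$. In a fixed enumeration, take the first $z\in W$ whose comparable elements have weight greater than $\mu(W)/t$. If $z\notin\mathcal A$, delete $z$ from $W$. If $z\in\mathcal A$, add $z$ to $T$ and delete all elements comparable with $z$. Denote the final set by $W(\mathcal A)$. Then $\mu(W(\mathcal A))<t/m$. The input $T$ produces the same run as $\mathcal A$, so $W(\mathcal A)=W(T)$. If $\mathcal A$ is an antichain, then $\mathcal A\subseteq T\cup W(T)$.

To bound $|T|$, let $h(j)=\sum_{i=1}^j1/i$ and $\Phi=\sum_xP(\{x\})h(n_x)$. Then $\mu(W)\le\Phi\le h(K)\mu(W)$, and deleting a set lowers $\Phi$ by at least its current weight. Each addition to $T$ therefore multiplies $\Phi$ by at most $1-1/(th(K))$. Initially $\Phi=h(K)$, and $\Phi\ge1/m$ before every step. Hence
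\[
|T|\le t':=\big\lfloor1+th(K)\log(mh(K))\big\rfloor\le Ct\log^2(2Km).
\]

Now draw $X_1,\dots,X_m$. There are at most $(Km+1)^{t'}$ ways to choose at most $t'$ indices and to attach labels to them. Each choice $\sigma$ defines a random set $T_\sigma\subseteq\mathcal Z$. Let $N_\sigma$ be the number of remaining indices $i$ with $X_i\in\pi W(T_\sigma)$. Given $T_\sigma$, this variable is binomial with mean at most $t$, so $\E e^{N_\sigma}\le e^{2t}$. Apply the algorithm to the antichain obtained from a largest union of $K$ antichains in the sample. This gives
\[
a(K,m)\le t'+\E\max_\sigma N_\sigma\le t'+2t+t'\log(Km+1)\le C_2t\log^3(2Km)
\]
for a universal $C_2$. Consequently, a $t$-sparse set $W$ exists for $t=a(K,m)/\{2C_2\log^3(2Km)\}$. We fix this set, with weights $w$ and total weight $\mu$.

\emph{Step 2: incomparable cells.} For $z\in W$, let $\nu(z)=w(\{z'\in W:z'\preceq z\})$, so that $\nu(z)\ge w(\{z\})$. The points with $\nu(z)\le\mu/(2KN)$ have total weight at most $\mu/2$. By dyadic pigeonholing, there is a $\nu_0>0$ such that the points with $\nu_0<\nu(z)\le2\nu_0$ have total weight at least $c\mu/\log(2KN)$.

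Place seeds on $W$ according to a Poisson process with intensity $w/\nu_0$. The cell of a seed is the set of $z\in W$ for which it is the only seed below or equivalent to $z$. If $z\preceq z'$ and both points lie in cells, then the seed of $z$ is also below $z'$, so the cells coincide. Different cells are thus mutually incomparable. Each cell has weight at most $\mu/t$, by sparsity. A point with $\nu_0<\nu(z)\le2\nu_0$ lies in a cell with probability at least $2e^{-2}$. For some realization, the cells therefore have total weight at least $c\mu/\log(2KN)$.

Merge cells successively into sets of weight between $\mu/t$ and $2\mu/t$, and discard a remainder of weight less than $\mu/t$. Since $t/\log(2KN)$ exceeds a large constant, we obtain $M\ge ct/\log(2KN)$ mutually incomparable sets $\Gamma_1,\dots,\Gamma_M$ with
\[
P(\pi\Gamma_j)\ge w(\Gamma_j)\ge\mu/t\ge1/m.
\]

\emph{Step 3: isotonic functions.} Let $\bar\Gamma_j$ consist of all $z\in\mathcal Z$ with $z'\preceq z\preceq z''$ for some $z',z''\in\Gamma_j$. These sets are still mutually incomparable. Elements with the same first coordinate are comparable, so the sets $D_j=\pi\bar\Gamma_j$ are disjoint.

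Let $\mathcal U_0$ be the set of $z\in\mathcal Z$ that precede no element of $\bigcup_j\Gamma_j$. This is an upper set, disjoint from all $\bar\Gamma_j$. An element above a point of $\bar\Gamma_j$ lies in $\bar\Gamma_j$ or in $\mathcal U_0$. Hence $\mathcal U_\omega=\mathcal U_0\cup\bigcup_{j:\omega_j=1}\bar\Gamma_j$ is an upper set for every $\omega\in\{0,1\}^M$. The function $g_\omega(x)=\#\{l:(x,l)\in\mathcal U_\omega\}$ is then isotonic with values in $[0,K]$, and so is
\[
\min(g_\omega,g_0+1)=g_0+\sum_j\omega_j\one_{D_j}.
\]
The claim follows with $g=g_0$ by taking convex combinations.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We first show that under (A2), for $K\le n^2$ and $m\le n$, the conclusion of Lemma \ref{lem:cells} holds with
\begin{equation}\label{eq:M}
M\ge\frac{c\,a(K,m)}{\kappa(\log n)^3}.
\end{equation}
In case (i) this is immediate. In case (ii), let $h=dm^3$. For each coordinate of $\theta(X)$, the quantiles at levels $1/h,\dots,(h-1)/h$ divide $\R$ into at most $2h$ single points and open intervals, and each interval has probability at most $1/h$. Numbering these pieces in increasing order gives an order preserving map $\X\to\{1,\dots,2h\}^d$. It leaves the relations among $X_1,\dots,X_m$ unchanged unless two of them share an open interval in some coordinate. That event has probability at most $1/(2m)$. The value of $a(K,m)$ for the image is thus at least $a(K,m)-1/2\ge a(K,m)/2$. Apply Lemma \ref{lem:cells} to the image, with $N=(2h)^d$, and pull $g$ and the $D_j$ back to $\X$.

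We use Assouad's lemma (Tsybakov, 2009, Theorem 2.12) in the following form. Let $F^\omega=F^0+\sum_{l=1}^Q\omega_l\Delta_l$ belong to the model for all $\omega\in\{0,1\}^Q$. Suppose that the $\Delta_l$ have disjoint supports in $\X\times[0,1]$ and satisfy $\int\|\Delta_{l}(x,\cdot)\|^2\diff P(x)\ge v$. Suppose also that the Kullback--Leibler divergence between the laws of the sample is at most $C$ whenever $\omega$ changes in one coordinate. Then the minimax risk is at least $cQv$. In both constructions below, $t_j=(mP(D_j))^{-1/2}\le1$.

\emph{First order.} Let $k$ attain the maximum in $\rho_1(n)$, and take $K=k$ and $m=\lceil n/k^2\rceil$. Given $X=x$, let $Y$ be Bernoulli with mean
\[
\frac14+\frac1{2k}\Big(g(x)+\sum_j\omega_jt_j\one_{D_j}(x)\Big)\in\Big[\frac14,\frac34\Big].
\]
These conditional distributions belong to $\G_1$. We may take $v=1/(4mk^2)\ge1/(8n)$, and the divergence is at most $Cn/(mk^2)\le C$. Thus $R_1(n)\ge cM/n$, and \eqref{eq:M} gives the claim.

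\emph{Second order.} Let $(k,b)$ attain the maximum in $\rho_2(n)$, and take $K=kb^2$ and $m=\lceil n/(k^2b)\rceil$. Fix a smooth function $\chi\colon\R\to[0,1]$ with compact support in $(0,1)$ that equals one on $[1/4,3/4]$. The functions $\chi_l(y)=\chi(2b(y-1/4)-l+1)$, $l=1,\dots,b$, have disjoint supports in $[1/4,3/4]$. For $\omega\in\{0,1\}^{M\times b}$ and a small universal $\beta>0$, define $F^\omega_x$ as the derivative of
\[
A^\omega_x(y)=\frac{y^2}2-\frac\beta K\Big[g(x)\chi(y)+\sum_{j,l}\omega_{jl}\,t_j\one_{D_j}(x)\chi_l(y)\Big].
\]
Then $F_x^\omega(0)=0$ and $F_x^\omega(1)=1$. Since $0\le g\le K$ and $|\chi_l''|\le Cb^2\le CK$, the derivative of $F_x^\omega$ lies in $[1/2,3/2]$ if $\beta$ is small enough. So $F^\omega_x$ is a CDF. For each $y$, the bracket is isotonic in $x$, because at most one $\chi_l(y)$ is nonzero, and then $\chi(y)=1$. Hence $F^\omega\in\G_2$.

Changing $\omega_{jl}$ affects $F^\omega$ only on $D_j\times\operatorname{supp}\chi_l$. Since $n/(k^2b)\le m\le2n/(k^2b)$, the squared norm of the change is
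\[
v=\frac{2b\beta^2\|\chi'\|^2}{mK^2}\ge\frac c{nb^2}.
\]
The divergence is at most $n$ times the $\chi^2$-divergence for one observation, and so at most
\[
\frac{2n(2b)^3\beta^2\|\chi''\|^2}{mK^2}\le C.
\]
With $Q=Mb$ we obtain $R_2(n)\ge cM/(bn)$, and \eqref{eq:M} completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:select}}

Condition on the first part of the data. All sums run over the remaining $n'=\lfloor n/2\rfloor$ observations, and $G$ ranges over the candidate fits. Put $\Delta_i=G_{X_i}-F_{X_i}$. The vector $(\Delta_i)_i$ depends on the preorder only through its restriction to $X_1,\dots,X_n$, so it takes at most $Q=2\Pi(n)$ values. By \eqref{eq:ratio},
\[
\E\sup_G\Big\{n'\ex(G)-3\sum_i\|\Delta_i\|^2\Big\}\le4\log Q.
\]
Given the covariates, the variables $2\langle\one\{Y_i\le\cdot\}-F_{X_i},\Delta_i\rangle$ are independent and centered, with ranges of length at most $2\|\Delta_i\|$. By Hoeffding's lemma and \eqref{eq:e},
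\[
\E\max_G\sum_i\Big\{\frac12\|\Delta_i\|^2-e_G(X_i,Y_i)\Big\}\le\log Q.
\]
Therefore, for every fixed candidate $G$,
\[
n'\,\E\,\ex(\check F)\le6\,\E\sum_ie_{\check F}(X_i,Y_i)+10\log Q\le6n'\ex(G)+10\log Q.
\]
Take the expectation over the first part of the data and apply Theorem \ref{thm:upper}. Since $n\rho_s(n)$ is nondecreasing in $n$, we have $\rho_s(\lceil n/2\rceil)\le2\rho_s(n)$, which gives the result. \qed

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Balabdaoui, F., Henzi, A., and Looser, L. (2024). Estimation and convergence rates in the distributional single index model. arXiv:2310.13973.
\item Balogh, J., Mycroft, R., and Treglown, A. (2014). A random version of Sperner's theorem. \emph{Journal of Combinatorial Theory, Series A}, 128:104--110.
\item Deng, H. and Zhang, C.-H. (2020). Isotonic regression in multi-dimensional spaces and graphs. \emph{Annals of Statistics}, 48:3672--3698.
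\item Dudley, R.~M. (1978). Central limit theorems for empirical measures. \emph{Annals of Probability}, 6:899--929.
\item Greene, C. and Kleitman, D.~J. (1976). The structure of Sperner $k$-families. \emph{Journal of Combinatorial Theory, Series A}, 20:41--68.
\item Han, Q. (2021). Set structured global empirical risk minimizers are rate optimal in general dimensions. \emph{Annals of Statistics}, 49:2642--2671.
\item Han, Q., Wang, T., Chatterjee, S., and Samworth, R.~J. (2019). Isotonic regression in general dimensions. \emph{Annals of Statistics}, 47:2440--2471.
\item Henzi, A. (2023). Consistent estimation of distribution functions under increasing concave and convex stochastic ordering. \emph{Journal of Business \& Economic Statistics}, 41:1203--1214.
\item Henzi, A., Kleger, G.-R., and Ziegel, J.~F. (2023). Distributional (single) index models. \emph{Journal of the American Statistical Association}, 118:489--503.
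\item Henzi, A., Ziegel, J.~F., and Gneiting, T. (2021). Isotonic distributional regression. \emph{Journal of the Royal Statistical Society: Series B}, 83:963--993.
\item Kleitman, D.~J. and Winston, K.~J. (1982). On the number of graphs without 4-cycles. \emph{Discrete Mathematics}, 41:167--172.
\item Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. \emph{Annals of Statistics}, 26:755--770.
\item Liang, T., Rakhlin, A., and Sridharan, K. (2015). Learning with square loss: Localization through offset Rademacher complexity. In \emph{Proceedings of the 28th Conference on Learning Theory}.
\item Madrid Padilla, C.~M., Madrid Padilla, O.~H., and Chatterjee, S. (2025). Risk bounds for distributional regression. arXiv:2505.09075.
\item Meir, R. and Zhang, T. (2003). Generalization error bounds for Bayesian mixture algorithms. \emph{Journal of Machine Learning Research}, 4:839--860.
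\item Mendelson, S. and Vershynin, R. (2003). Entropy and the combinatorial dimension. \emph{Inventiones Mathematicae}, 152:37--55.
\item M\"osching, A. and D\"umbgen, L. (2020). Monotone least squares and isotonic quantiles. \emph{Electronic Journal of Statistics}, 14:24--49.
\item Ogryczak, W. and Ruszczy\'nski, A. (2002). Dual stochastic dominance and related mean-risk models. \emph{SIAM Journal on Optimization}, 13:60--78.
\item Saks, M. (1979). A short proof of the existence of $k$-saturated partitions of partially ordered sets. \emph{Advances in Mathematics}, 33:207--211.
\item Talagrand, M. (1996). How much are increasing sets positively correlated? \emph{Combinatorica}, 16:243--258.
\item Tsybakov, A.~B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer, New York.
\item van der Vaart, A.~W. and Wellner, J.~A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer, New York.
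\end{list}

\end{document}
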